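\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,mathtools,bm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\mdseries\scshape}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Cb}{\mathcal{C}_b}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\textsc{Stochastic Normalizing Flows from a Single ODE Estimate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Hodgkinson, van der Heide, Roosta and Mahoney on stochastic normalizing flows. The theorem states that when a rough driving path is approximated by piecewise differentiable paths, the log-densities and loss gradients of the resulting ordinary differential equations (ODEs) converge, and the limit obeys a rough change of variables formula. Our proof consists of one estimate for ODEs and two telescoping sums, and quotes no theorem of rough path theory. The approximations must converge together with their iterated integrals. The original proof uses this condition but its statement omits it, and we show that the statement is false without it.
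\end{abstract}

\section{Introduction}

\emph{Continuous normalizing flows} \citep{chen2018neural} model a distribution by transporting an initial density along an ordinary differential equation (ODE). They can be trained because the log-density and the gradients of a loss solve further ODEs. \emph{Stochastic normalizing flows} \citep{hodgkinson2020,hodgkinson2021} carry this method over to stochastic differential equations, by conditioning on the Brownian path and replacing it with a piecewise differentiable approximation. The justification is Theorem~2 of \citet{hodgkinson2020}: the log-densities and loss gradients of the approximating ODEs converge to those of a rough differential equation in the sense of \citet{lyons1998}. All our comments on that theorem refer to the 2020 arXiv text.

The original proof rests on two substantial results. These are the local Lipschitz continuity of the solution map of a rough differential equation, and the differentiability and stability of its flow \citep[Theorems 8.5 and 8.10]{friz2014}. The first requires rough integration, a fixed point argument for controlled paths, and estimates for differences of solutions. The second requires a further theory; see \citet[Chapter 11]{friz2010} or \citet{coutin2017}. Later treatments of gradients \citep{kidger2022,cass2024} and of Jacobian determinants \citep{galeati2025} take limits in classical identities, as we shall, but also obtain the convergence from the theory of rough differential equations.

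A more elementary line of work begins with \citet{davie2008}, which is the closest to ours. Davie proves a local error bound for a discrete scheme, applies the same bound to the differentiated scheme to obtain a Lipschitz constant, and deduces uniqueness by telescoping. We use all three ideas. The corresponding bound for ODE solutions appears in \citet{friz2008}, and our proof of it uses the splitting from the sewing lemma for flows of \citet{bailleul2015}. In that paper, and in \citet{bailleulriedel2015} and \citet{brault2018}, a flow is built by composing approximate flows. The regularity of the compositions then has to be controlled, by a second induction for derivatives or by a four-point condition.

However, in the present problem there is no flow to build. The approximating ODEs already have exact flows, which are invertible, differentiable, and satisfy Liouville's formula. It is enough to show that these flows and their Jacobians are uniformly Cauchy.

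\subsection*{Contributions}
We prove every conclusion of the theorem, under the original assumptions on the vector field and the initial density, from classical ODE theory alone. The proof
\begin{enumerate}
\item needs one estimate, in the supremum norm and for a single ODE, with no rough integral, controlled path, fixed point or sewing construction;
\item obtains convergence of Jacobians by telescoping a product of matrices, with no bound on second derivatives of the flow; and
\item treats the state, the inverse flow, the log-density and the gradients through one augmented equation.
\end{enumerate}
The estimate itself is known, as described above. What we contribute is the short route from it to the full theorem.

One hypothesis has to be corrected. As printed, the theorem asks only that the approximating paths converge in H\"older norm. The first line of its proof uses convergence in the rough path metric, which \citet[\S2.3, property I]{hodgkinson2020} take to be a consequence. It is not a consequence, and the printed statement is false. We prove the theorem under the hypothesis that the original proof uses, slightly relaxed.

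Definitions are collected in \S\ref{sec:Review}. The proof occupies \S\ref{sec:Local}--\S\ref{sec:Main} and ends with Theorem~\ref{thm:Main}. In \S\ref{sec:Hypothesis} we give the counterexample and show which conclusions survive under the printed hypothesis.

\section{Background Review}
\label{sec:Review}

Throughout, $\beta\in(\frac13,\frac12]$ is fixed, and times $s,u,t\in[0,T]$ may occur \emph{in any order}. We write $X_{s,t}=X_t-X_s$, sum over repeated indices $i,j\in\{1,\dots,q\}$, and use $\|\cdot\|$ for Euclidean and operator norms. The symbols $D$ and $\|\cdot\|_\infty$ denote the derivative and the supremum norm in the state variable. A function is in $\Cb^k$ if it and its derivatives up to order $k$, in all variables, are continuous and bounded.

\subsection{Continuous Normalizing Flows}
\label{sec:ODE}

Let $X:[0,T]\to\R^q$ be absolutely continuous. This covers continuous, piecewise differentiable paths with integrable derivative. For vector fields $V_1,\dots,V_q:\R^\nu\times[0,T]\to\R^\nu$ in $\Cb^2$, let $\Phi_{s,t}(y)$ be the value at time $t$ of the solution to
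\begin{equation}
\label{eq:ODE}
\dot Y_t=V_i(Y_t,t)\dot X^i_t,\qquad Y_s=y.
\end{equation}
We use the following classical facts. The map $\Phi_{s,t}(y)$ is continuous in $(s,t,y)$ and $\mathcal C^1$ in $y$, and it has the flow property $\Phi_{u,t}\circ\Phi_{s,u}=\Phi_{s,t}$. The Jacobian $J_t=D\Phi_{s,t}(y)$ is the unique solution to
\begin{equation}
\label{eq:Variational}
\dot J_t=DV_i(Y_t,t)J_t\,\dot X^i_t,\qquad J_s=I,
\end{equation}
and it satisfies Liouville's formula $\det J_t=\exp\int_s^t\nabla\cdot V_i(Y_r,r)\dot X^i_r\,\dd r$.

\subsection{Rough Path Theory}
\label{sec:Rough}

Only definitions are needed. A \emph{$\beta$-H\"older rough path} is a pair $\bm X=(X,\XX)$, with $X_t\in\R^q$ and $\XX_{s,t}\in\R^{q\times q}$, that satisfies Chen's relation
\begin{equation}
\label{eq:Chen}
\XX^{ij}_{s,t}=\XX^{ij}_{s,u}+\XX^{ij}_{u,t}+X^i_{s,u}X^j_{u,t}
\end{equation}
and, for some $M<\infty$,
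\begin{equation}
\label{eq:Holder}
\|X_{s,t}\|\le M|t-s|^\beta,\qquad \|\XX_{s,t}\|\le M|t-s|^{2\beta}.
\end{equation}
If $\XX$ is given only for $s\le t$, we set $\XX_{t,s}=X_{s,t}X_{s,t}^\top-\XX_{s,t}$ and enlarge $M$. The rough path is \emph{geometric} if $\XX_{s,t}+\XX_{s,t}^\top=X_{s,t}X_{s,t}^\top$. An absolutely continuous path has the \emph{canonical lift} $\XX^{ij}_{s,t}=\int_s^tX^i_{s,r}\dot X^j_r\,\dd r$, which satisfies (\ref{eq:Chen}).

We say that absolutely continuous paths $X^{(n)}$ \emph{approximate} $\bm X$ if their canonical lifts $\bm X^{(n)}$ satisfy (\ref{eq:Holder}) with a common $M$, and
\begin{equation}
\label{eq:Approx}
\varepsilon_n\coloneqq\sup_{s,t}\big(\|X^{(n)}_{s,t}-X_{s,t}\|+\|\XX^{(n)}_{s,t}-\XX_{s,t}\|\big)\to0.
\end{equation}
After discarding finitely many terms, both conditions follow from convergence in the rough path metric $\varrho_\beta(\bm X^{(n)},\bm X)=\|X^{(n)}-X\|_\beta+\|\XX^{(n)}-\XX\|_{2\beta}$, where the subscripts denote H\"older norms. If $\bm X$ is given with its own exponent $\alpha>\frac13$, as in the original statement, replace $\beta$ by $\min\{\alpha,\beta\}$.

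The \emph{Davie step} of $V$ and $\bm X$ is the map
\begin{equation}
\label{eq:Step}
E_{s,t}(y)=y+V_i(y,s)X^i_{s,t}+V_{ij}(y,s)\XX^{ij}_{s,t},\qquad V_{ij}\coloneqq(DV_j)V_i.
\end{equation}
Following \citet{davie2008}, a path $Y$ \emph{solves} $\dd Y_t=V(Y_t,t)\,\dd\bm X_t$ if $Y_t-E_{s,t}(Y_s)=o(t-s)$ uniformly as $t-s\downarrow0$. \citet{hodgkinson2020} define the solution as the limit of the \emph{Davie scheme} $y_{k+1}=E_{t_k,t_{k+1}}(y_k)$. Proposition~\ref{prop:Flows} shows that the two definitions agree.

\section{Stochastic Normalizing Flows}
\label{sec:SNF}

The argument has four steps:
\begin{enumerate}[label=(\roman*)]
\item Compare an ODE flow with its Davie step (\S\ref{sec:Local}).
\item Apply this comparison to the equation for the Jacobian (\S\ref{sec:Jacobian}).
\item Telescope, to see that the flows and their Jacobians converge (\S\ref{sec:Flows}).
\item Append the log-density and the parameters to the state, and take limits (\S\ref{sec:Main}).
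\end{enumerate}
The constants $C$, $K$ and $\delta$, and those implied by $O(\cdot)$, depend only on $V$, $M$, $\beta$ and $T$. In particular, they do not depend on the length of the driving path. The value of $C$ may change between occurrences.

\subsection{A local estimate}
\label{sec:Local}

In the next two lemmas, $X$ is an absolutely continuous path whose canonical lift satisfies (\ref{eq:Holder}), $\Phi$ is the flow of (\ref{eq:ODE}), and $E$ is the corresponding Davie step. The first lemma is the ODE form of Davie's estimate \citep{davie2008,friz2008}.

\begin{lemma}
\label{lem:Local}
If $V\in\Cb^2$, then $\|\Phi_{s,t}-E_{s,t}\|_\infty\le C|t-s|^{3\beta}$ for all $s,t$.
\end{lemma}

\begin{proof}
Let $h=|t-s|$, $u=(s+t)/2$ and $y'=E_{s,u}(y)$. Then $y'-y=V_i(y,s)X^i_{s,u}+O(h^{2\beta})$, and $|u-s|=O(h^{2\beta})$ because $2\beta\le1$. By Taylor's formula,
\[
V_j(y',u)=V_j(y,s)+V_{ij}(y,s)X^i_{s,u}+O(h^{2\beta}),\qquad V_{ij}(y',u)=V_{ij}(y,s)+O(h^\beta).
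\]
Inserting these into $E_{u,t}(y')$ and using (\ref{eq:Chen}) gives $\|E_{u,t}\circ E_{s,u}-E_{s,t}\|_\infty\le Ch^{3\beta}$. Also, $E_{u,t}$ has Lipschitz constant at most $1+Ch^\beta$. Put $R(s,t)=\|\Phi_{s,t}-E_{s,t}\|_\infty$. From the splitting
\[
\Phi_{s,t}-E_{s,t}=(\Phi_{u,t}-E_{u,t})\circ\Phi_{s,u}+(E_{u,t}\circ\Phi_{s,u}-E_{u,t}\circ E_{s,u})+(E_{u,t}\circ E_{s,u}-E_{s,t})
\]
we obtain
\[
R(s,t)\le(1+Ch^\beta)\big(R(s,u)+R(u,t)\big)+Ch^{3\beta}.
\]
Divide the interval from $s$ to $t$ into $2^k$ equal pieces, and let $S_k$ be the sum of $R$ over them. Applying the last inequality to each piece,
\[
S_k\le(1+C2^{-k\beta})S_{k+1}+Ch^{3\beta}2^{-k(3\beta-1)}.
\]
Both $\prod_k(1+C2^{-k\beta})$ and $\sum_k2^{-k(3\beta-1)}$ are finite, so $R(s,t)=S_0\le C(S_k+h^{3\beta})$ for every $k$.

It remains to see that $S_k\to0$. Let $v$ be the length of $X$ on a piece from $a$ to $b$. The solution moves by at most $Cv$ on this piece, so integrating (\ref{eq:ODE}) gives $\Phi_{a,b}(y)=y+V_i(y,a)X^i_{a,b}+O(v(v+|b-a|))$. As $\|\XX_{a,b}\|\le v^2$, it follows that $R(a,b)\le Cv(v+|b-a|)$. The lengths $v$ sum to at most the total length of $X$, while $v+|b-a|\to0$ uniformly over the pieces as $k\to\infty$. Hence $S_k\to0$.
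\end{proof}

\subsection{Jacobians}
\label{sec:Jacobian}

Equations (\ref{eq:ODE}) and (\ref{eq:Variational}) together form another equation of type (\ref{eq:ODE}), so Jacobians need no new estimate. \citet[Lemma 3.4(b)]{davie2008} makes the same observation for his discrete scheme.

\begin{lemma}
\label{lem:Jacobian}
If $V\in\Cb^3$, then $\|D\Phi_{s,t}\|_\infty\le K$ and $\|D\Phi_{s,t}-DE_{s,t}\|_\infty\le C|t-s|^{3\beta}$ for all $s,t$.
\end{lemma}

\begin{proof}
Fix a smooth, compactly supported map $\chi:\R^{\nu\times\nu}\to\R^{\nu\times\nu}$ with $\chi(J)=J$ for $\|J\|\le3$. The vector fields
\[
\widehat V_i(y,J,t)=\big(V_i(y,t),\,DV_i(y,t)\chi(J)\big)
\]
are in $\Cb^2$. At $J=I$ we have $\widehat V_i=(V_i,DV_i)$ and, by the product rule, $\widehat V_{ij}=(V_{ij},DV_{ij})$. Their Davie step therefore sends $(y,I)$ to $(E_{s,t}(y),DE_{s,t}(y))$.

Let $J_t$ be the matrix component of the solution to the ODE for $\widehat V$ started from $(y,I)$ at time $s$. By Lemma~\ref{lem:Local},
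\[
\|J_t-DE_{s,t}(y)\|\le C|t-s|^{3\beta},\qquad\text{and hence}\qquad\|J_t-I\|\le C|t-s|^\beta.
\]
Choose $\delta>0$ so that the last bound is at most $1$ for $|t-s|\le\delta$. On this range $\|J_t\|\le2$, so $J_t$ solves (\ref{eq:Variational}) and equals $D\Phi_{s,t}(y)$. The flow property and the chain rule now give the first claim, with $K=2^{\lceil T/\delta\rceil}$. The second claim has been shown for $|t-s|\le\delta$. For $|t-s|>\delta$ it holds because both Jacobians are bounded.
\end{proof}

\subsection{Convergence of flows}
\label{sec:Flows}

From now on, $E$ is the Davie step of the rough path $\bm X$, and $\Phi^{(n)}$ is the flow of (\ref{eq:ODE}) driven by $X^{(n)}$.

\begin{proposition}
\label{prop:Flows}
Let $V\in\Cb^3$, and let $X^{(n)}$ approximate $\bm X$. There are $\mathcal C^1$ maps $\Phi_{s,t}$ with the flow property such that
\[
\Phi^{(n)}_{s,t}(y)\to\Phi_{s,t}(y)\quad\text{and}\quad D\Phi^{(n)}_{s,t}(y)\to D\Phi_{s,t}(y),\qquad\text{uniformly in }(s,t,y).
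\]
The path $t\mapsto\Phi_{0,t}(y)$ is the unique solution to $\dd Y_t=V(Y_t,t)\,\dd\bm X_t$ with $Y_0=y$, and it is the limit of the Davie scheme as the mesh tends to zero.
\end{proposition}

\begin{proof}
The Davie steps of $\bm X^{(n)}$ and $\bm X$ differ by $O(\varepsilon_n)$, and so do their derivatives. The two lemmas therefore give
\begin{equation}
\label{eq:OneStep}
\|\Phi^{(n)}_{s,t}-E_{s,t}\|_\infty+\|D\Phi^{(n)}_{s,t}-DE_{s,t}\|_\infty\le C\big(|t-s|^{3\beta}+\varepsilon_n\big).
\end{equation}

\emph{Flows.} Every $\Phi^{(n)}_{s,t}$ is $K$-Lipschitz. For any times $t_0,\dots,t_N$ and points $y_0,\dots,y_N$, summing the increments of $k\mapsto\Phi^{(n)}_{t_k,t_N}(y_k)$ gives
\begin{equation}
\label{eq:Telescope}
\|y_N-\Phi^{(n)}_{t_0,t_N}(y_0)\|\le K\sum_{k=0}^{N-1}\|y_{k+1}-\Phi^{(n)}_{t_k,t_{k+1}}(y_k)\|.
\end{equation}
Take $t_k=s+k(t-s)/N$ and $y_k=\Phi^{(n')}_{s,t_k}(y)$. By (\ref{eq:OneStep}) for $n$ and $n'$,
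\[
\eta_{n,n'}\coloneqq\sup_{s,t}\|\Phi^{(n)}_{s,t}-\Phi^{(n')}_{s,t}\|_\infty\le CN\big(N^{-3\beta}+\varepsilon_n+\varepsilon_{n'}\big).
\]
Let $n,n'\to\infty$ and then $N\to\infty$. Since $3\beta>1$, we find that $\eta_{n,n'}\to0$. Thus $\Phi^{(n)}$ has a uniform limit $\Phi$, which inherits continuity, the flow property and (\ref{eq:Telescope}).

\emph{Jacobians.} On the same grid, let $A_k=D\Phi^{(n)}_{t_k,t_{k+1}}(\Phi^{(n)}_{s,t_k}(y))$, and define $B_k$ likewise with $n'$ in place of $n$. The maps $DE_{s,t}$ are uniformly Lipschitz, so (\ref{eq:OneStep}) gives $\|A_k-B_k\|\le C(N^{-3\beta}+\varepsilon_n+\varepsilon_{n'}+\eta_{n,n'})$. By the chain rule,
\[
D\Phi^{(n)}_{s,t}(y)-D\Phi^{(n')}_{s,t}(y)=\sum_{k=0}^{N-1}(A_{N-1}\cdots A_{k+1})\,(A_k-B_k)\,(B_{k-1}\cdots B_0).
\]
The outer factors are Jacobians of $\Phi^{(n)}_{t_{k+1},t}$ and $\Phi^{(n')}_{s,t_k}$, so each has norm at most $K$. The sum therefore has norm at most $CN(N^{-3\beta}+\varepsilon_n+\varepsilon_{n'}+\eta_{n,n'})$. Taking limits in the same order shows that the Jacobians are uniformly Cauchy. Hence $\Phi_{s,t}$ is $\mathcal C^1$, and $D\Phi$ is their uniform limit.

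\emph{The equation.} Letting $n\to\infty$ in (\ref{eq:OneStep}) gives $\|\Phi_{s,t}-E_{s,t}\|_\infty\le C|t-s|^{3\beta}$. By the flow property, $t\mapsto\Phi_{0,t}(y)$ is a solution. For a partition $0=t_0<\dots<t_N=t$ and any points $y_k$ with $y_0=y$, this bound and (\ref{eq:Telescope}) for $\Phi$ give
\[
\|y_N-\Phi_{0,t}(y)\|\le K\sum_k\|y_{k+1}-E_{t_k,t_{k+1}}(y_k)\|+C\sum_k(t_{k+1}-t_k)^{3\beta}.
\]
The second sum tends to zero with the mesh. For the Davie scheme the first sum vanishes, so the scheme converges to $\Phi_{0,t}(y)$. If $y_k=Y_{t_k}$ for a solution $Y$, the first sum tends to zero with the mesh, so $Y_t=\Phi_{0,t}(y)$.
\end{proof}

\subsection{Main result}
\label{sec:Main}

We can now prove Theorem~2 of \citet{hodgkinson2020}. As there, the driving path is fixed and only $Z_0$ is random. Gradients in $\theta$ are total derivatives at a fixed value of $Z_0$. The columns of $f$ are denoted by $f_1,\dots,f_q$.

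\begin{theorem}
\label{thm:Main}
Let $\bm X$ be a $\beta$-H\"older geometric rough path, and let $X^{(n)}$ approximate $\bm X$ in the sense of \S\ref{sec:Rough}, as is the case when $\varrho_\beta(\bm X^{(n)},\bm X)\to0$. Let $f\in\Cb^4(\R^d\times[0,T]\times\R^m;\R^{d\times q})$, and let $p_0$ be a density on $\R^d$ with $\log p_0$ continuous. Then the equations
\[
\dd Z_t=f(Z_t,t,\theta)\,\dd\bm X_t,\qquad \dot Z^{(n)}_t=f(Z^{(n)}_t,t,\theta)\dot X^{(n)}_t,\qquad Z^{(n)}_0=Z_0\sim p_0,
\]
have unique solutions, $Z_t$ and $Z^{(n)}_t$ have continuous positive densities $p_t$ and $p^{(n)}_t$, and the following hold.
\begin{enumerate}
\item As $n\to\infty$, $\sup_{t\in[0,T]}|\log p^{(n)}_t(x)-\log p_t(x)|\to0$, locally uniformly in $x\in\R^d$.
\item The path $\ell_t=\log p_t(Z_t)$ is the unique solution to
\begin{equation}
\label{eq:RoughNF}
\dd\ell_t=-\nabla_z\cdot f_i(Z_t,t,\theta)\,\dd\bm X^i_t,\qquad\ell_0=\log p_0(Z_0),
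\end{equation}
read jointly with the equation for $Z$.
\item For every $\mathcal C^1$ function $L:\R^{d+1}\to\R$, every value of $Z_0$ and every $t\in[0,T]$,
\[
\nabla_\theta L\big(Z^{(n)}_t,\log p^{(n)}_t(Z^{(n)}_t)\big)\to\nabla_\theta L\big(Z_t,\log p_t(Z_t)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Apply Proposition~\ref{prop:Flows} to the state $y=(z,\ell,\theta)$ and the vector fields
\[
V_i=(f_i,\,-\nabla_z\cdot f_i,\,0)\in\Cb^3.
\]
These do not depend on $\ell$, so
\[
\Phi^{(n)}_{s,t}(z,\ell,\theta)=\big(\phi^{(n)}_{s,t}(z),\ \ell+\lambda^{(n)}_{s,t}(z),\ \theta\big),
\]
where the dependence of $\phi^{(n)}$ and $\lambda^{(n)}$ on $\theta$ is suppressed. The limit $\Phi$ has the same form, and $(\phi^{(n)},\lambda^{(n)})\to(\phi,\lambda)$ uniformly, together with first derivatives in $(z,\theta)$. We have $Z^{(n)}_t=\phi^{(n)}_{0,t}(Z_0)$, and the proposition for $f(\cdot,\cdot,\theta)$ alone identifies the unique solution $Z$ as $Z_t=\phi_{0,t}(Z_0)$.

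By the flow property, $\phi_{0,t}$ is a $\mathcal C^1$ diffeomorphism with inverse $\phi_{t,0}$. Liouville's formula reads $\det D_z\phi^{(n)}_{s,t}=\exp(-\lambda^{(n)}_{s,t})$, and it passes to the limit. By a change of variables, $Z_t$ has the continuous positive density given by
\begin{equation}
\label{eq:Density}
\log p_t(x)=\log p_0(\phi_{t,0}(x))-\lambda_{t,0}(x).
\end{equation}
At $x=Z_t$, this says that $\Phi_{t,0}$ sends $(Z_t,\log p_t(Z_t),\theta)$ to $(Z_0,\log p_0(Z_0),\theta)$. Equivalently,
\begin{equation}
\label{eq:Along}
\big(Z_t,\ \log p_t(Z_t),\ \theta\big)=\Phi_{0,t}\big(Z_0,\ \log p_0(Z_0),\ \theta\big).
\end{equation}
The same reasoning gives (\ref{eq:Density}) and (\ref{eq:Along}) for each approximating ODE.

For $x$ in a compact set, Lemma~\ref{lem:Local} places all the points $\phi^{(n)}_{t,0}(x)$ and their limits in one compact set, on which $\log p_0$ is uniformly continuous. Claim~1 thus follows from (\ref{eq:Density}). Claim~2 follows from (\ref{eq:Along}) and the last assertion of Proposition~\ref{prop:Flows}. Finally, (\ref{eq:Along}) shows that $(Z^{(n)}_t,\log p^{(n)}_t(Z^{(n)}_t))$ converges to $(Z_t,\log p_t(Z_t))$ together with its derivative in $\theta$. Claim~3 follows by the chain rule and the continuity of $\nabla L$.
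\end{proof}

Since $D\Phi^{(n)}$ converges in all of $(z,\ell,\theta)$, the same proof gives claim~3 when the initial values $Z_0$ and $\log p_0(Z_0)$ are differentiable functions of $\theta$. A drift is included by taking time as one coordinate of the driving path.

\subsection{The role of the iterated integrals}
\label{sec:Hypothesis}

The remarks below are not used in the proof. They compare our hypothesis with the printed one, $\|X^{(n)}-X\|_\beta\to0$.

\paragraph{The printed hypothesis does not suffice.}
Let $q=2$, and take the standard pure area rough path \citep{lyons1998}:
\[
X=0,\qquad\XX^{12}_{s,t}=-\XX^{21}_{s,t}=t-s,\qquad\XX^{11}=\XX^{22}=0.
\]
It is geometric, and $X^{(n)}=0$ satisfies the printed hypothesis. Let $d=1$, $f_1=1$ and $f_2=\sin z$. The Davie step is $z\mapsto z+(t-s)\cos z$, so $Z$ solves $\dot Z_t=\cos Z_t$. This flow fixes $\pi/2$ and has derivative $e^{-t}$ there, so $\log p_t(\pi/2)=\log p_0(\pi/2)+t$. On the other hand, $p^{(n)}_t=p_0$ for all $n$ and $t$. Claim~1 fails.

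\paragraph{Convergence of the iterated integrals is necessary.}
Suppose that the printed hypothesis holds, and that claim~3 holds for all $f$ and $L$. Fix $i,j$ and consider
\[
\dd Z^1_t=\dd\bm X^i_t,\qquad\dd Z^2_t=\sin(\theta)\,g(Z^1_t)\,\dd\bm X^j_t,
\]
where $g\in\Cb^4$ is the identity on a sufficiently large interval. For $|Z^1_0|\le1$, relation (\ref{eq:Chen}) shows that $Z^2_t=Z^2_0+\sin(\theta)(Z^1_0X^j_{0,t}+\XX^{ij}_{0,t})$, and likewise for each $n$. Taking $L$ to be the second coordinate and $\theta=0$ forces $\XX^{(n)}_{0,t}\to\XX_{0,t}$ for every $t$.

\paragraph{What holds as printed.}
If $q=1$, then $\XX_{s,t}=\frac12X_{s,t}^2$, so the printed hypothesis implies ours and the whole theorem holds. For any $q$, the existence of a continuous density and claim~2 do not mention $X^{(n)}$. They hold for every geometric $\bm X$, because an approximating sequence always exists. This is a standard fact \citep[Proposition 2.5]{friz2014}, and the construction is short.

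Divide $[0,T]$ into intervals $[a,b]$ of length $h=T/n$. On each, let $X^{(n)}$ travel at constant speed along the chord from $X_a$ to $X_b$, and then, for each $i<j$, around a circle parallel to the $(i,j)$ plane with signed area $\frac12(\XX^{ij}_{a,b}-\XX^{ji}_{a,b})$. The chord supplies the symmetric part of $\XX_{a,b}$ and the circles supply the antisymmetric part. By (\ref{eq:Chen}), $\bm X^{(n)}$ and $\bm X$ agree at all pairs of grid points. The speed is $O(h^{\beta-1})$, which gives (\ref{eq:Holder}) uniformly in $n$ for $|t-s|\le h$. Splitting a longer interval at its first and last grid points and using (\ref{eq:Chen}) gives (\ref{eq:Holder}) in general, as well as $\varepsilon_n=O(h^\beta)$.

\paragraph{Brownian motion.}
Almost surely, the canonical lifts of the dyadic piecewise linear interpolations of Brownian motion converge in $\varrho_\beta$ to its Stratonovich lift, for every $\beta\in(\frac13,\frac12)$ \citep[Chapter 3]{friz2014}. Theorem~\ref{thm:Main} therefore applies to almost every sample path. For Karhunen--Lo\`eve approximations, see \citet[Chapter 15]{friz2010}.

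\section{Conclusion}

We have derived the approximation theorem for stochastic normalizing flows from one estimate for ODEs. Invertibility and Liouville's formula are used only where they are classical, and pass to the limit because the flows converge with their first derivatives. The argument does not give the Lipschitz dependence on the driving path that the general theory provides, but the theorem neither asserts nor needs it. For applications, \S\ref{sec:Hypothesis} shows that a new approximation of multidimensional noise must be checked at the level of its iterated integrals.

\end{document}
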